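# STRONGLY EFFICIENT IMPORTANCE SAMPLING FOR BINARY TABLES WITH EQUAL COLUMN SUMS AND ARBITRARY ROW SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential importance sampling counts binary $m\times n$ tables with given margins by drawing each column from a conditional Poisson distribution. Blanchet [*Ann. Appl. Probab.* **19** (2009) 949–982] bounded its relative variance for sparse tables, by a quantity that deteriorates exponentially with the largest row sum. We ask whether a different choice of weights can remove the dependence on the row sums $r_i$ altogether. When the column sums are equal, we show that it can. If the weights are calibrated to the exact inclusion probabilities, the relative variance is at most an absolute constant, for all $m$, $n$ and $r_i$. Relative error $\varepsilon$ with confidence $1-\delta$ then costs $\widetilde O(mn\,\varepsilon^{-2}\log\delta^{-1})$ arithmetic operations. The proof also gives an explicit formula that counts all such tables within an absolute constant factor. For unequal column sums with range $\Delta$, put $s=\sum_i r_i(n-r_i)/n^2$ and $\kappa=(1+\Delta)/s+\Delta^3/s^2$. If $\kappa$ is below an absolute constant, then the relative error of the formula and the relative variance of a safeguarded version of the sampler are both $O(\kappa)$.

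## 1. Introduction

Let $\mu(\mathbf r,\mathbf c)$ be the number of $m\times n$ matrices with entries in $\{0,1\}$, row sums $r_i$ and column sums $c_j$, and let $d=\sum_j c_j$. The sequential importance sampling (SIS) method of Chen et al. (2005) estimates $\mu$ by drawing the columns one at a time from conditional Poisson distributions. It returns the reciprocal of the probability of the resulting table.

Blanchet (2009) interpreted one version of the method as an approximate Doob $h$-transform. Using a Lyapunov inequality, he proved that its relative variance stays bounded when the $r_i$ are bounded, $\max c_j=o(d^{1/2})$ and $\sum c_j^2=O(d)$. Each replication costs $O(d^3)$ operations. He also pointed out that the bound is exponential in a quantity that depends on the largest row sum.

A conditional Poisson distribution has one free weight for each row. This suggests a question: *can the weights be chosen so that the variance bound does not depend on the row sums at all?*

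We answer it affirmatively for tables with equal column sums, that is, for half-regular bipartite graphs. The relative variance is at most $C/(1+s)$, where $C$ is absolute and

$$s=\sum_{i=1}^m \frac{r_i}{n}\Big(1-\frac{r_i}{n}\Big).$$

The table may have any shape and density, and it may mix nearly empty rows with nearly full ones. One replication takes $\widetilde O(mn)$ arithmetic operations. The same argument determines $\mu$ within a factor $\exp(C/(1+s))$. We then allow unequal column sums whose range is $o(s^{2/3})$, with $s\to\infty$ and no other condition on the rows. There we obtain an asymptotic formula for $\mu$ and an estimator whose relative variance tends to zero. (If all $r_i\le n/2$, then $s$ is within a factor of two of the mean column sum.)

The strategy is Blanchet's: compare the sampler with an approximation $v$ of $\mu$, and control the local likelihood ratios by a Lyapunov function. The difference is that no enumeration theorem is available at this level of generality, so $v$ has to be justified along the way. We take $v$ to be a maximum entropy expression times a square-root factor. An exact identity, which amounts to counting the dimensions of three exponential families, makes the leading term of the local log-likelihood ratio have mean zero. What remains is summable over the columns, uniformly in $m$.

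Rigorous analyses of sequential samplers that we know of in this setting require sparse margins [Blanchet (2009), Bayati, Kim and Saberi (2010), Kryven, Versendaal and de Vries (2026)]. Bezáková et al. (2012) gave margins on which SIS fails exponentially, together with experimental evidence that it succeeds on regular ones. Proposals with better empirical performance are due to Harrison and Miller (2013), to Glasserman and Lelo de Larrea (2023), who also use maximum entropy, and to Chen et al. (2026). Markov chain methods count tables with arbitrary margins in polynomial time of much higher degree [Jerrum, Sinclair and Vigoda (2004), Bezáková, Bhatnagar and Vigoda (2007)]. The swap chain mixes rapidly for half-regular margins [Miklós, Erdős and Soukup (2013)], and indeed for all margins [Fu, Qin and Wang (2026)].

The published asymptotic formulas restrict both margins:

- Greenhill, McKay and Wang (2006) assume $\max r_i\max c_j=o(d^{2/3})$.
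- Canfield, Greenhill and McKay (2008) and Liebenau and Wormald (2023) assume that both margins are nearly constant.
- Barvinok and Hartigan (2013) assume comparable dimensions and a maximum entropy matrix bounded away from 0 and 1.

For general margins there are the coarser bounds of Barvinok (2010) and Gurvits (2015). Our formula is essentially Gurvits's capacity lower bound times an explicit factor, so our results identify what that bound loses.

Calibrated conditional Poisson sampling goes back to Hájek (1964) and Chen, Dempster and Liu (1994). Sharp spectral bounds for its covariance matrix are studied by Anari, Haqi and Ma (2026) and Cesari and Colomboni (2026). We need entrywise bounds and bounds on derivatives, which we prove directly.

Our results do not contain Blanchet's theorem, which permits widely varying column sums when $s$ is bounded. We have not optimized constants, and operation counts refer to real arithmetic, including exponentials and logarithms.

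Section 2 sets up the problem. Section 3 gives the approximation, the algorithm and the analytic estimates. Section 4 recalls the relevant notions of efficiency, and Section 5 proves the main result, Theorem 2.

## 2. Counting tables with conditional Poisson columns

*Notational convention.* The letter $C$ denotes a positive absolute constant that may change from line to line, and $C_q$ may depend on $q$. The symbol $\widetilde O$ hides a power of $\log(mn)$. For a vector $\mathbf x$ we write $|\mathbf x|=\sum x_i$ and $\operatorname{osc}\mathbf x=\max x_i-\min x_i$. Entropy is denoted by $H$, and $H(p)$ is the entropy of a Bernoulli($p$) variable. We assume $n\ge2$, $0\le r_i\le n$ and $|\mathbf r|=|\mathbf c|$.

### 2.1. States

A *state* consists of the number $N$ of unfilled columns, their prescribed sums, and the residual row sums $r_i\in\{0,\dots,N\}$. Put

$$\mathbf p=\mathbf r/N,\qquad \sigma_i=p_i(1-p_i),\qquad s=\sum_i\sigma_i,\qquad D=Ns.$$

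Let $\nu$ be the empirical distribution of the remaining column sums, $\tau$ its variance and $\Delta$ its range. Set

$$\kappa=\frac{1+\Delta}{s}+\frac{\Delta^3}{s^2}.$$

A state is *balanced* if $\Delta=0$.

A row with $p_i\in\{0,1\}$ is *frozen*. We always delete frozen rows, lowering the column sums by one for each full row, and let $m$ count the others. This does not change $s$, $\tau$ or $\Delta$. Each remaining row contributes at least $1/2$ to $D$, so $m\le2D$. A balanced state with $s>0$ has $m\ge2$, and hence $D\ge1$.

If $\kappa\le1$, then

$$\Delta<s,\qquad \Delta^2/s\le s^{1/3},\qquad \Delta^2/s^{3/2}\le\kappa, \tag{1}$$

the last by the arithmetic–geometric mean inequality. In both kinds of state every column sum $k$ satisfies $0<k<m$, because $s\le|\mathbf p|\le m-s$.

### 2.2. Calibration

Let $e_k$ be the $k$th elementary symmetric polynomial. The conditional Poisson distribution is

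$$Q_{\theta,k}(\mathbf x)=e^{\theta\cdot\mathbf x}/e_k(e^\theta),\qquad \mathbf x\in\{0,1\}^m,\ |\mathbf x|=k.$$

We say that $\theta$ *calibrates* the state if the mixture $Q=\sum_k\nu(k)Q_{\theta,k}$ has mean $\mathbf p$. Such a $\theta$ is unique up to an additive constant. It exists in every balanced state [Chen, Dempster and Liu (1994)]. Define

$$\Phi(\mathbf p,\nu)=\sum_iH(p_i)-\inf_\theta\Big\{\sum_k\nu(k)\log e_k(e^\theta)-\theta\cdot\mathbf p\Big\}.$$

Deleting frozen rows does not change $\Phi$. A calibrating $\theta$ attains the infimum. By the standard theory of exponential families, $\Phi$ is then smooth near $(\mathbf p,\nu)$, and

$$\Phi=\sum_k\nu(k)\,\mathrm{KL}(Q_{\theta,k}\,\|\,B_{\mathbf p})=\sum_iH(p_i)+H(\nu)-H(Q), \tag{2}$$

where $B_{\mathbf p}$ is the product Bernoulli law with mean $\mathbf p$. In particular, $\Phi\ge0$. The infimum is concave and upper semicontinuous in $(\mathbf p,\nu)$. Therefore $\Phi$ is continuous up to the endpoints of any segment of calibrated pairs.

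Suppose the next column is $\mathbf x$, with sum $k$. The line

$$(\mathbf p_z,\nu_z)=(\mathbf p,\nu)+z(\mathbf p-\mathbf x,\ \nu-1_k)$$

reaches the next state at $z_N=1/(N-1)$. We mark quantities at that state by a subscript $+$. Write

$$\varphi(z)=\Phi(\mathbf p_z,\nu_z),\qquad u=\|\mathbf x-\mathbf p\|_1,\qquad Y=(u-2s)/s.$$

Since $\|\mathbf x-\mathbf p\|_2^2=u-s$ and $u-2s=\sum(1-2p_i)(x_i-p_i)$, the values of $s$ and $\tau$ along the line are

$$s(z)=s(1+z)\big(1-z(1+Y)\big),\qquad \tau(z)=(1+z)\big(\tau-z(k-|\mathbf p|)^2\big). \tag{3}$$

Consequently

$$D-D_+=\tfrac{N}{N-1}\|\mathbf x-\mathbf p\|_2^2=z_ND(1+Y),\qquad s\le u\le D. \tag{4}$$

Under $Q$ we have $EY=0$.

### 2.3. The zero-variance sampler

The ideal sampler draws each column from its conditional law in a uniform table. If the columns are taken in random order, that law has mean exactly $\mathbf p$. Calibration copies this property.

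The usual closed-form weights lack it, and they can fail even on balanced margins. Take $\mathbf r=(n/3,2n/3)$ and $c_j=1$. The weights $r_i/(N-r_i)$ of Chen et al. (2005) initially select the first row with probability $1/5$ instead of $1/3$. By Hoeffding's inequality, applied to a small initial fraction of the columns, a set containing most tables has exponentially small proposal probability. The relative variance is therefore exponential in $n$.

For $\mathbf r=(n,n/2,n/2)$ and $c_j=2$, Blanchet's Algorithm 1 omits the first row with probability bounded below in each of the first $n/4$ columns. It therefore outputs zero except with exponentially small probability.

## 3. Approximating the count and algorithm design

Let $\alpha_N=2\pi(1-1/N)^{N-1}$. At any state put

$$A=\sqrt{1+\alpha_ND}\;e^{\tau/(2s)},\qquad v=A\,e^{-N\Phi}\prod_i\binom N{r_i},$$

with $A=1$ when $s=\Delta=0$. At the initial state this reads

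$$v(\mathbf r,\mathbf c)=A\prod_i\binom n{r_i}p_i^{r_i}(1-p_i)^{n-r_i}\ \inf_{\mathbf w>0}\frac{\prod_je_{c_j}(\mathbf w)}{\prod_iw_i^{r_i}}.$$

The following result is proved together with Theorem 2 in Section 5.

**THEOREM 1.** *There are absolute constants $C$ and $\kappa_0>0$ such that the following hold for all dimensions and all row sums.*

(i) *If the column sums are equal, then $|\log(\mu/v)|\le C/(1+s)$.*

(ii) *If $\kappa\le\kappa_0$, then $|\log(\mu/v)|\le C\kappa$.*

We run the following algorithm on inputs that satisfy either hypothesis.

**ALGORITHM 1.**

STEP 1. Put the columns in uniformly random order. Set $L\leftarrow1$ and $S\leftarrow ns/(n-1)$.

STEP 2 (safeguard, used only if the input is not balanced). If $N\ge2$ and $D/(N-1)\notin[0.8S,1.2S]$, complete the rows independently and uniformly, given their residual sums. Output $L\prod_i\binom N{r_i}$ if the column sums are correct and $0$ otherwise, and STOP.

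STEP 3. If $s=0$, fill in the forced entries, output $L$ and STOP. Otherwise, find a calibrating $\theta$ and draw the next column $\mathbf X$ from $Q_{\theta,k}$, where $k$ is its prescribed sum. Set $L\leftarrow L/Q_{\theta,k}(\mathbf X)$, update the state and GO TO Step 2.

Before the safeguard is triggered, $s$ stays within a constant factor of its initial value while $N\ge2$, and $\Delta$ does not increase. Lemma 4 below therefore provides $\theta$ in the unbalanced case. For each column order every table has positive probability, so $EL=\mu$. On balanced input the algorithm always produces a valid table.

**LEMMA 1.** *Algorithm 1 can be run in $\widetilde O(mn)$ operations, with each $\theta$ computed to within $(mn)^{-3}$ in oscillation. If $L$ is formed from the probabilities actually used, it remains unbiased, and $EL^q$ changes by a factor of at most $\exp(|q-1|(mn)^{-2})$.*

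This factor is absorbed by all our error terms, so we analyze exact calibration. We need three estimates. The first two are uniform down to $s=0$, and the third is precise for large $s$. Put $\ell=1+1/s$.

**LEMMA 2.** *Let $\mathbf X\sim Q_{\theta,k}$, with $0<k<m$, have mean $\mathbf p$. Write $\operatorname{Cov}(X_i,X_j)=-\sigma_i\sigma_j\lambda_{ij}$ for $i\ne j$, and set $\lambda_{ii}=0$ and $K_{ij}=\lambda_{ij}\sigma_j$.*

(i) *The matrix $K$ is stochastic, and $I-K$ is the Jacobian of $\theta\mapsto\operatorname{logit}\mathbf p$. Moreover, $\lambda_{ij}\le C\ell$ and $|\partial\lambda_{ij}/\partial\theta_l|\le C\ell^2\sigma_l$.*

(ii) *Let $K'$ and $K''$ be averages of the matrices $K$ over parameters $\theta'$ with $\operatorname{osc}(\theta'-\theta)\le1$. For $0<t\le1/2$, the matrix $(I-t(I-K'))(I-t(I-K''))$ contracts oscillations by a factor $1-t^2/C$.*

**LEMMA 3.** *Let $\nu$ be a point mass at $k$, let $\mathbf p\in(0,1)^m$ have sum $k$, and let $|\xi|=0$. The second and third derivatives of $\Phi$ at $\mathbf p$ in direction $\xi$ are bounded in absolute value by*

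$$C\ell\|\xi\|_1^2\qquad\text{and}\qquad C(1+s)^2\ell^2\|\xi\|_1^3.$$

*If $\mathbf p+\xi\in[0,1]^m$, then*

$$|\Phi(\mathbf p+\xi)-\Phi(\mathbf p)-\nabla\Phi(\mathbf p)\cdot\xi|\le C\ell\|\xi\|_1^2. \tag{5}$$

**LEMMA 4.** *There are absolute constants $\kappa_1,\eta>0$ such that every state with $\kappa\le\kappa_1$ can be calibrated. For each possible next column, define*

$$f(z)=\frac{\tau(z)}{2s(z)},\qquad \psi(z)=\varphi(z)-\tfrac12\log(2\pi s(z))-f(z),\qquad \rho=\frac{\eta s}{u}.$$

*On $[0,z_N]\cap[0,\rho)$, the function $\psi$ agrees with a function that is holomorphic and bounded by $C\kappa$ in the disc $|z|<\rho$.*

PROOF OF LEMMA 2. The covariance matrix is the Jacobian of $\theta\mapsto\mathbf p$, and its rows sum to zero. This gives the formula for the Jacobian and shows that $K$ has row sums one.

*Lower bound.* Let $\mathbf X'$ be an independent copy of $\mathbf X$. Let $n_0$ be the number of coordinates at which they differ, and let $\mathcal A$ be the event that they differ at both $i$ and $j$. Given $\mathbf X+\mathbf X'$, the ones of $\mathbf X$ occupy a uniformly random half of those $n_0$ coordinates. Hence

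$$2\sigma_i\sigma_j\lambda_{ij}=-E(X_i-X_i')(X_j-X_j')=E[(n_0-1)^{-1};\mathcal A].$$

So the coordinates are negatively correlated. This remains true after conditioning on other coordinates, since conditioning produces another conditional Poisson law.

It follows that $P(\mathcal A)\ge2\sigma_i\sigma_j$. It also follows that conditioning on one coordinate moves the mean vector by at most 2 in $\ell^1$, because the other means all move in the same direction. Since $n_0\le\|\mathbf X-\mathbf p\|_1+\|\mathbf X'-\mathbf p\|_1$, we get $E[n_0\mid\mathcal A]\le4s+8$. Jensen's inequality gives

$$\lambda_{ij}\ge1/(4s+7)\qquad(i\ne j). \tag{6}$$

*Upper bound.* Call $i$ *light* if $p_i\le1/2$ and *heavy* otherwise. Let $\chi_i=X_i$ for light $i$ and $\chi_i=1-X_i$ for heavy $i$. Then $\bar\chi_i=E\chi_i\in[\sigma_i,2\sigma_i]$.

For two indices of the same class, $\lambda_{ij}\le4$ and $P(\chi_i=1,\chi_j=0)\in[\bar\chi_i/2,\bar\chi_i]$. Now

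$$e^{\theta_i-\theta_j}=\frac{P(X_i=1,X_j=0)}{P(X_i=0,X_j=1)}.$$

Thus $e^{\theta_i}/\bar\chi_i$ varies by a factor of at most 2 over light indices, and so does $e^{-\theta_j}/\bar\chi_j$ over heavy ones.

For $i$ light and $j$ heavy, $P(\chi_i=\chi_j=0)\in[1/4,1]$. Therefore the ratios $R_{ij}=E\chi_i\chi_j/(\bar\chi_i\bar\chi_j)$ over such pairs are within a factor 16 of one another. Also, $R_{ij}-1\le\lambda_{ij}\le4(R_{ij}-1)$.

Let $U$ and $U'$ be the sums of the $\chi$'s over the two classes. The average of the $R_{ij}$ with weights $\bar\chi_i\bar\chi_j$ is $EUU'/(EU\,EU')$. Since $U-U'$ is constant,

$$\operatorname{Cov}(U,U')=\operatorname{Var}U=\operatorname{Var}U'\le\min(EU,EU').$$

The average is therefore at most $1+2/s$, which proves $\lambda_{ij}\le C\ell$.

If $s\le1/32$, then the integer $U-U'$ has absolute value at most $2s$, so $U=U'$. Thus $EU\in[s/2,s]$, each class carries at least $s/4$ of $\sum\sigma_i$, and the average is at least $1/s$. Hence

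$$\lambda_{ij}\ge1/(32s)\qquad\text{for $i,j$ in different classes, when } s\le1/32. \tag{7}$$

*Derivatives.* Among three distinct indices, two belong to the same class, and they are negatively correlated given the third. So $E\chi_i\chi_j\chi_l\le C\ell^2\sigma_i\sigma_j\sigma_l$. The same bound follows for the absolute value of the third central moment, which is $\partial_l\operatorname{Cov}(X_i,X_j)$.

We also have $\partial_l\log\sigma_i=(1-2p_i)(I-K)_{il}$. These two facts give the derivative bound for $l\notin\{i,j\}$. For $l=i$ we have $\partial_i\operatorname{Cov}(X_i,X_j)=(1-2p_i)\operatorname{Cov}(X_i,X_j)$. This cancels $\partial_i\log\sigma_i$ and leaves $|\partial_i\lambda_{ij}|\le\lambda_{ij}K_{ji}\le C\ell^2\sigma_i$.

*Part (ii).* Passing from $\theta$ to $\theta'$ changes each logit by at most 1, and each $\sigma_i$ by a factor of at most $e$. If $s\ge1/100$, then (6) shows that every $(i,j)$ entry of each factor is at least $t\sigma_j/(Cs)$.

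If $s<1/100$, the classes do not change and (7) applies at every $\theta'$. Consider two-step paths through a light index. They show that the $(i,j)$ entry of the product is at least $t^2\sigma_j/(Cs)$ for all $i$ and all heavy $j$.

In both cases the rows of the product dominate a common vector of mass $t^2/C$. □

PROOF OF LEMMA 3. Apply Lemma 2(ii) to $P=(I+K)/2$. Since $I-P^2=\frac12(I+P)(I-K)$, we obtain

$$\operatorname{osc}\mathbf g\le C\|(I-K)\mathbf g\|_\infty\quad\text{for all }\mathbf g. \tag{8}$$

The gradient of $\Phi$ is $\beta=\theta-\operatorname{logit}\mathbf p$, which we normalize by $\beta_1=0$. Let dots denote derivatives in direction $\xi$. From $((I-K)\dot\theta)_i=\xi_i/\sigma_i$ we get

$$((I-K)\dot\beta)_i=\sum_j\lambda_{ij}\xi_j. \tag{9}$$

Thus $\|\dot\beta\|_\infty\le C\ell\|\xi\|_1$, which bounds the second derivative $\xi\cdot\dot\beta$.

Next, $\sum_l\sigma_l|\dot\theta_l|\le C(1+s)\|\xi\|_1$. By Lemma 2(i),

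$$|\dot\lambda_{ij}|\le C\ell^2(1+s)\|\xi\|_1,\qquad \sum_j|\dot K_{ij}|\le C\ell(1+s)^2\|\xi\|_1.$$

Differentiating (9) and using (8) gives $\|\ddot\beta\|_\infty\le C\ell^2(1+s)^2\|\xi\|_1^2$, which bounds the third derivative.

Finally, by concavity, the value of $s$ at $\mathbf p+t\xi$ is at least $(1-t)s$. Taylor's formula with integral remainder gives (5). □

PROOF OF LEMMA 4. We choose small absolute constants in the order $t_0$, $\eta$, $\kappa_1$. Use the norm $\|\omega\|=\max(\|\omega\|_\infty,\|\omega\|_1/s)$. Let $|z|<\rho$, and let $\omega\in\mathbb C^m$ have coordinate sum zero and $\|\omega\|<\eta$. Put

$$\mathbf a=\mathbf p_z+\omega,\qquad b_j=a_j(1-a_j),\qquad s_a=\sum_j b_j.$$

Then $\|\mathbf a-\mathbf p\|<2\eta$, so $\sum|b_j|\le2s$ and $|s_a-s|\le s/2$.

For $k$ in the support of $\nu$, let $\delta_k=k-\sum a_j$ and $h_k=\delta_k/s_a$. We have $|\delta_k|\le2\Delta$ and

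$$\sum_k\nu_z(k)\delta_k=0,\qquad \sum_k\nu_z(k)\delta_k^2=\tau(z),\qquad \sum_k|\nu_z(k)|\le2.$$

Let $Z_k(\mathbf a)$ be the coefficient of $y^k$ in $\prod_j(1-a_j+a_jy)$, and let $g_{jk}=\partial\log Z_k/\partial a_j$. We claim that

$$Z_k=\frac{e^{-\delta_k^2/(2s_a)}}{\sqrt{2\pi s_a}}\,(1+O(\kappa)),\qquad g_{jk}=h_k+O\big(\sqrt{\kappa/s}\big). \tag{10}$$

With $\zeta=h_k+it$, Cauchy's formula gives

$$Z_k=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\delta_k\zeta}\prod_j(1-a_j+a_je^\zeta)e^{-a_j\zeta}\,dt.$$

For $|t|\le t_0$, the logarithm of the $j$th factor is analytic in $a_j$ and vanishes at $a_j=0$ and $a_j=1$. So the logarithm of the product is $s_a\zeta^2/2+R(\zeta)$, where

$$R(\zeta)=\gamma\zeta^3+O(s|\zeta|^4),\qquad |\gamma|\le Cs,\qquad |R'(\zeta)|\le Cs|\zeta|^2.$$

Since $|h_k|\le C\kappa$ and $s|h_k|^3\le C\kappa$, the integrand equals $e^{-\delta_k^2/(2s_a)}$ times

$$e^{-s_at^2/2}(1-i\gamma t^3)+O\big((\kappa+\kappa st^2+st^4+s^2t^6)\,e^{-st^2/8}\big).$$

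For $t_0\le|t|\le\pi$, we have

$$|(1-a_j+a_je^\zeta)e^{-a_jh_k}|\le1-\sigma_j(1-\cos t_0)+2|a_j-p_j|+C|b_jh_k|.$$

Together with (1), this shows that the range contributes a relative error $O(e^{-s/C})$. The same holds if one factor is replaced by a bounded quantity. Integration gives the first claim in (10).

Differentiation in $a_j$ multiplies the integrand, for $|t|\le t_0$, by $h_k+it+O(|h_k|^2+t^2)$. The odd Gaussian integral vanishes. The resulting error in $g_{jk}$ is $O(1/s+\kappa/\sqrt s+\Delta^2/s^2)$, which is $O(\sqrt{\kappa/s})$ by (1). This proves (10).

Put $g_j=\sum_k\nu_z(k)g_{jk}$ and $G_j(\omega)=b_jg_j$. By (10), $g_j$ and $\|G\|$ are $O(\sqrt{\kappa/s})$. For real $\mathbf a\in(0,1)^m$, the mean of $Q_{\operatorname{logit}\mathbf a,k}$ has coordinates $a_j+b_jg_{jk}$. Hence $\sum_jb_jg_{jk}=\delta_k$, an identity that extends to complex $\mathbf a$. So $G$ has coordinate sum zero.

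By Cauchy's estimates, $-G$ maps the ball $\|\omega\|\le\eta/2$ into itself with Lipschitz constant $1/2$. Its fixed point is holomorphic in $z$ and real for real $z$. At the fixed point,

$$p_{z,j}=a_j(1+(1-a_j)g_j),\qquad 1-p_{z,j}=(1-a_j)(1-a_jg_j).$$

For $0\le z<\min(\rho,z_N)$ this forces $\mathbf a\in(0,1)^m$, and $\operatorname{logit}\mathbf a$ calibrates $(\mathbf p_z,\nu_z)$. Writing $J(y)=(1+y)\log(1+y)$, we obtain from (2) that

$$\varphi(z)=-\sum_k\nu_z(k)\log Z_k(\mathbf a)-\sum_j\big\{a_jJ((1-a_j)g_j)+(1-a_j)J(-a_jg_j)\big\}.$$

The right side is holomorphic in the disc. In the last sum the linear terms cancel, leaving $O(\sum|b_j||g_j|^2)=O(\kappa)$. The first term is $\frac12\log(2\pi s_a)+\tau(z)/(2s_a)+O(\kappa)$. Since $s_a/s(z)=1+O(\sqrt{\kappa/s})$, replacing $s_a$ by $s(z)$ costs $O(\kappa)$, by (1). The endpoint $z=z_N$ follows by continuity. □

PROOF OF LEMMA 1. A binary tree of fast polynomial multiplications computes all the $e_k$, or all the $Z_k$, in $\widetilde O(m)$ operations. A column can then be sampled from the root downward [Tarlow et al. (2012)]. The mean vector and the vector $(g_j)$ are gradients of functions computed in this way, so they have the same cost [Baur and Strassen (1983)].

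In the unbalanced case, iterate the contraction $-G$ at $z=0$. Its fixed point satisfies $\min(a_j,1-a_j)\ge1/(2N)$, so $O(\log mn)$ iterations suffice.

In the balanced case, let $\mathbf e(\theta)$ be the logit of the mean of $Q_{\theta,k}$ minus $\operatorname{logit}\mathbf p$. Put $M=2+2\log N$. Start at $\theta=0$, where $\operatorname{osc}\mathbf e\le M$, and iterate $\theta\leftarrow\theta-\mathbf e/(2M)$. Each step multiplies $\mathbf e$ by $I-(I-K')/(2M)$, where $K'$ is the average of $K$ over the step.

By Lemma 2(ii), two steps reduce $\operatorname{osc}\mathbf e$ by a factor $1-1/(CM^2)$. The iterates therefore converge, modulo constants, to the calibrating vector, and the error is at most $CM\operatorname{osc}\mathbf e$. So $O(\log^3mn)$ steps suffice.

An error $(mn)^{-3}$ in each $\theta$ changes the logarithm of the probability of a table by at most $(mn)^{-2}$. This gives the last assertion. □

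## 4. Notions of efficiency

A family of unbiased estimators is *strongly efficient* if $\operatorname{Var}L/\mu^2$ is bounded over the family. By Chebyshev's inequality, an average of $O(\varepsilon^{-2})$ replications then has relative error at most $\varepsilon$ with probability at least $3/4$. The median of $O(\log\delta^{-1})$ such averages has confidence $1-\delta$. We use this standard device in place of the exponential efficiency of Blanchet (2009), which we do not claim.

Higher moments control sampling. Suppose that we repeat the algorithm until a table is accepted, accepting with probability $\min(1,L/B)$. On balanced input, each table with $L\le B$ receives at least its uniform probability. The total variation distance from the uniform law is therefore at most

$$E[L;\,L>B]/\mu\le EL^{q+1}/(\mu B^q)\qquad(q>0). \tag{11}$$

When this is at most $1/2$, the expected number of trials is at most $2B/\mu$.

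## 5. Complexity analysis

Our main result is the following.

**THEOREM 2.** *Let $L$ be the output of Algorithm 1, for any dimensions and row sums.*

(i) *If the column sums are equal, then $E(L/v)^q\le1+C_q/(1+s)$ for every real $q$. Moreover,*

$$\operatorname{Var}L\le C\mu^2/(1+s).$$

(ii) *If $\kappa\le\kappa_0$, then $\operatorname{Var}L\le C\kappa\mu^2$.*

**COROLLARY 3.** *If $\Delta\le1$ or $\kappa\le\kappa_0$, then $\mu$ can be estimated with relative error $\varepsilon$ and confidence $1-\delta$ in $\widetilde O(mn\,\varepsilon^{-2}\log\delta^{-1})$ operations.*

*If $\Delta\le1$, then for each fixed $\gamma>0$ a table can be sampled within total variation distance $\delta$ of uniform in expected $\widetilde O(mn\,\delta^{-\gamma})$ operations. The constant depends on $\gamma$.*

PROOF. For balanced input or $\kappa\le\kappa_0$, combine Theorems 1 and 2 with Lemma 1 and Section 4. For sampling, use (11) with $q=1/\gamma$ and $B=C_q\delta^{-\gamma}v$. It suffices to know $v$ within a factor of two, and the first calibration provides this.

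Now suppose that $\Delta=1$ and that $b$ columns have the smaller sum. Append a row with sum $b$ and give every column the larger sum. Sorting the columns stably by their entry in the new row is a $\binom nb$-to-one map onto the original tables. This reduces both tasks to the balanced case. □

We now study one step of the algorithm. Given the past, the next column has law $Q$, because the order is random. Define the local log-likelihood ratio

$$W=\log\frac{v_+}{v\,Q_{\theta,|\mathbf X|}(\mathbf X)}.$$

If the safeguard is not triggered, then $L/v=\exp(\sum W)$, where $v$ is evaluated at the initial state.

Differentiating the definition of $\Phi$ gives

$$\log\frac{Q_{\theta,k}(\mathbf x)}{B_{\mathbf p}(\mathbf x)}=\varphi(0)-\varphi'(0). \tag{12}$$

Also, $\prod_i\binom{N-1}{r_i-x_i}/\binom N{r_i}=B_{\mathbf p}(\mathbf x)$. Writing $z=z_N$ from now on, we obtain

$$W=-\frac{\varphi(z)-\varphi(0)-z\varphi'(0)}{z}+\log\frac{A_+}{A}. \tag{13}$$

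Its leading term is

$$W_1=z\big\{-\tfrac12\varphi''(0)-\tfrac12(1+Y)+f'(0)\big\},\qquad f'(0)=\frac{\tau(1+Y)-(k-|\mathbf p|)^2}{2s}.$$

**LEMMA 5.** *At a state with $s>0$ that is balanced or has $\kappa\le\kappa_1$, we have $EW_1=0$ and*

$$\log Ee^{t(u-2s)}\le2(s+\Delta^2)\,t^2e^{2|t|}\qquad(t\in\mathbb R). \tag{14}$$

*At a balanced state, $\operatorname{Var}u\le2s$.*

PROOF. In an exponential family, the Hessian of the negative entropy in the mean parameter is the inverse covariance matrix. Evaluated at the centered sufficient statistic, it has expectation equal to the dimension of the family.

Let $j_0$ be the size of the support of $\nu$. The three entropies in (2) belong to families of dimensions $m$, $j_0-1$ and $m+j_0-2$. The first calculation involves only the one-dimensional marginals, which agree under $Q$ and $B_{\mathbf p}$. Hence

$$E\varphi''(0)=-m-(j_0-1)+(m+j_0-2)=-1.$$

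Since $EY=Ef'(0)=0$, we get $EW_1=0$.

Under a conditional Poisson law, negative correlation and the constant sum give

$$\operatorname{Var}\sum_i a_iX_i=\sum_{i<j}\sigma_i\sigma_j\lambda_{ij}(a_i-a_j)^2\le2\sum_i\sigma_ia_i^2.$$

The variable $u$ is affine in $\mathbf X$, with coefficients in $[-1,1]$. Tilting by $e^{tu}$ changes each $\sigma_i$ by a factor of at most $e^{2|t|}$. Integrating the variance bound twice shows that the centered log moment generating function of $u$ under $Q_{\theta,k}$ is at most $s_kt^2e^{2|t|}$. Here $s_k$ is the value of $s$ at the mean of $Q_{\theta,k}$.

By Newton's inequalities, the inclusion probabilities increase with $k$. So that mean is within $\Delta$ of $\mathbf p$ in $\ell^1$. Therefore $s_k\le2s$ and $|E[u\mid k]-2s|\le\Delta$. Applying Hoeffding's lemma to $E[u\mid k]$ completes the proof. □

For $N\ge3$, put $y=Y/(N-2)$ and $\mathcal G=\{|y|\le1/2\}$. By (4), the quantity $\bar s=D/(N-1)$ satisfies

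$$\bar s_+=\bar s\,(1-y)=\bar s-\frac{N(u-2s)}{(N-1)(N-2)}. \tag{15}$$

It is thus a martingale until two columns remain.

**LEMMA 6.** *If $N\ge3$ and $\kappa$ is below a suitable absolute constant, then for every real $q$,*

$$E[e^{qW};\mathcal G]\le1+C_q\kappa/N^2.$$

*Moreover, for every possible column,*

$$N\varphi(0)+|\varphi'(0)|\le CN(\log s+\Delta^2/s). \tag{16}$$

PROOF. Let $T=1+|u-2s|/\sqrt{s+\Delta^2}$. By (14), $Ee^{tT}\le C_t$ for every $t$. By (1),

$$|Y|\le\sqrt\kappa\,T,\qquad \frac{\Delta^2}s|Y|\le2\kappa T,\qquad |f'(0)|\le\frac{\Delta^2}s(1+|Y|),\qquad \frac1\rho\le CT. \tag{17}$$

On $\mathcal G$ we have $3s/8\le s_+\le3s/2$. So Lemma 4, applied at the next state, gives $|\psi(z)|\le C\kappa$. We claim that on $\mathcal G$, for $j=1$ and $j=3$,

$$\Big|\psi(z)-\sum_{i<j}\psi^{(i)}(0)z^i/i!\Big|\le C\kappa(z/\rho)^j. \tag{18}$$

For $z\le\rho/2$ this is Cauchy's estimate. For $z>\rho/2$, each term on the left is separately bounded by the right side.

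Substitute (3) into (13), and use

$$\frac{(N-1)\alpha_{N-1}}{N\alpha_N}=\Big(\frac{N(N-2)}{(N-1)^2}\Big)^{N-2}.$$

On $\mathcal G$ this gives the exact expression

$$\begin{aligned}W={}&-\frac{N-2}2\{\log(1-y)+y\}-f'(0)\frac y{1-y}\\&-\frac{\psi(z)-\psi(0)-z\psi'(0)}z+\frac12\log\frac{1+1/(\alpha_{N-1}D_+)}{1+1/(\alpha_ND)}.\end{aligned} \tag{19}$$

Similarly, for every column,

$$W_1=z\{Y^2/4-Yf'(0)-\psi''(0)/2\}.$$

On $\mathcal G$, the first three terms of (19) differ from the corresponding terms of $W_1$ by, respectively,

$$O\Big(\frac{Y^2+|Y|^3}{N^2}\Big),\qquad O\Big(\frac{|Yf'(0)|(1+|Y|)}{N^2}\Big),\qquad O\Big(\frac{\kappa}{N^2\rho^3}\Big).$$

Since $\log(\alpha_{N-1}/\alpha_N)=O(N^{-2})$, the last term of (19) is $O(u/D^2+1/(N^2D))$. The first three terms themselves are $O(|Y|)$, $O(\Delta^2|Y|/s)$ and $O(\kappa/\rho)$. Hence, by (17),

$$|W-W_1|\le C\kappa T^3/N^2\quad\text{and}\quad|W|\le CT\qquad\text{on }\mathcal G.$$

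Everywhere, $|W_1|\le C\kappa T^2/N$. Off $\mathcal G$ we have $T\ge N/6$, so there $|W_1|\le C\kappa T^3/N^2$. As $EW_1=0$, it follows that

$$|E[W;\mathcal G]|\le C\kappa/N^2,\qquad E[W^2e^{|qW|};\mathcal G]\le C_q\kappa/N^2.$$

The inequality $e^w\le1+w+w^2e^{|w|}$ proves the first assertion.

For (16), use Lemma 4, the identity $\varphi'(0)=-Y/2+f'(0)+\psi'(0)$ and the bound $|Y|\le N$. □

**LEMMA 7.** *At every balanced state with $s>0$ and $N\ge3$,*

$$|W|\le C(1+s)(D-D_+)\qquad\text{and}\qquad\log Ee^{qW}\le\frac{C_q}{ND}\quad(q\in\mathbb R).$$

PROOF. By (5), the first term of (13) is at most $C(1+s)u^2/D$ in absolute value. By (4), $u^2\le m\|\mathbf X-\mathbf p\|_2^2\le2D(D-D_+)$. Also, $|\log(A_+/A)|\le C(D-D_+)+CN^{-2}$ and $D-D_+\ge N^{-2}$. This proves the first bound.

For the second bound we use a threshold $s_0=s_0(q)$.

*The case $s>s_0$.* We first note that every balanced state satisfies

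$$0\le\Phi\le C\log(2+s). \tag{20}$$

For large $s$ this follows from Lemma 4. For bounded $s$, take expectations in (5) with $\xi=\mathbf X-\mathbf p$. Since $\Phi(\mathbf X)=0$, this gives $\Phi\le C\ell Eu^2\le C$.

Now (13), (16) and (20) yield $|W|\le CN\log s$ for every column. By (14), $P(\mathcal G^c)\le2e^{-Ns/C}$. If $s_0$ is large enough, then $E[e^{qW};\mathcal G^c]\le C/(ND)$. Since $\kappa=1/s$, Lemma 6 finishes this case.

*The case $s\le s_0$.* Constants may now depend on $s_0$. Lemma 3 gives $|W_1|\le C(u+u^2)/D$. We claim that

$$|W-W_1|\le C(u+u^3)/D^2. \tag{21}$$

If $u>D/4$, then $|W|$ and $|W_1|$ are both at most $CD$, which suffices.

If $u\le D/4$, then by (3) the value of $s$ stays in $[s/2,2s]$ along the segment to the next state. By Lemma 3, the first term of (13) is $-z\varphi''(0)/2+O(u^3/D^2)$. Moreover,

$$\log\frac{A_+}A=\frac{D_+-D}{2D}+O\Big(\frac{u+u^2}{D^2}+\frac1{N^2}\Big),$$

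and $N^{-2}\le u^2/D^2$. With (4), this proves (21).

Since $u\le D$, we also have $|W|\le C(u+u^2)/D\le C(1+u)$. By (14), $E(e^{tu}-1)\le C_ts$ for each $t>0$. Hence $|EW|$ and $E[W^2e^{|qW|}]$ are both at most $C_qs/D^2=C_q/(ND)$. □

The errors $1/(ND)$ cannot simply be added, because $D$ is random and can stay small for many steps. A bounded Lyapunov function absorbs them.

**PROPOSITION 1.** *For every real $q$ there is a constant $M=M(q)$ such that, at every balanced state with $N\ge3$,*

$$E\exp\Big(qW-\frac M{1+D_+}\Big)\le\exp\Big(-\frac M{1+D}\Big).$$

PROOF. If $s=0$, there is nothing to prove. Otherwise, put

$$\Gamma=\frac1{1+D_+}-\frac1{1+D}\ge\frac{D-D_+}{(1+D)^2}.$$

Let $b=C_{2q}$ be the constant of Lemma 7.

If $D<2b$, the first bound of that lemma gives $qW\le C|q|(1+2b)^3\Gamma$. So $qW\le M\Gamma$ for every column once $M$ is large.

Suppose that $D\ge2b$, and take $M\ge4b$. The variable $t=(D-D_+)/D$ lies in $[0,1]$ and has mean $1/(N-1)$. Also, $2M\Gamma\ge Mt/(2D)$. By convexity,

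$$Ee^{-2M\Gamma}\le1-\frac{1-e^{-M/(2D)}}N\le1-\frac{\min(D,M/2)}{2ND}\le e^{-b/(ND)}.$$

The Cauchy–Schwarz inequality and Lemma 7 now give $Ee^{qW-M\Gamma}\le1$. □

PROOF OF THEOREMS 1 AND 2. First consider a state with $N=2$. Every unfrozen row has $p_i=1/2$, so $m=4s$ and $\theta=0$ calibrates. The remaining factor of $L$ is $\binom mk$, where $k$ is either column sum, and $e^\Phi=2^m/\binom mk$. Hence

$$W=\Phi-\log A.$$

In the balanced case this is $O(1/(1+D))$ by Stirling's formula. If $\kappa\le\kappa_1$, it is $O(\kappa)$ by Lemma 4.

In the rest of the proof, $s$, $\Delta$, $\kappa$ and $v$ refer to the initial state. Recall that $S$ is the initial value of $\bar s$, and that $s\le S\le2s$.

*Part (i).* Assume $s>0$, since otherwise $L=\mu=v=1$. Let $D_*$ be the value of $D$ when two columns remain, and let $\Sigma$ be the sum of the $W$'s up to that time. Iterating Proposition 1 with $2q$ in place of $q$ gives

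$$E\exp\Big(2q\Sigma-\frac M{1+D_*}\Big)\le1.$$

By Cauchy–Schwarz and the estimate for the last step,

$$E(L/v)^q\le\Big\{E\exp\frac{M+C|q|}{1+D_*}\Big\}^{1/2}\le1+C_q\,E\frac1{1+D_*}.$$

Now $D_*$ is the final value of the martingale (15). By Lemma 5, the increment taken when $N$ columns remain has conditional variance at most $C\bar s/N^2$. Hence $ED_*=S$ and $\operatorname{Var}D_*\le CS$. Chebyshev's inequality gives $E(1+D_*)^{-1}\le C/(1+s)$, which proves the moment bound.

The case $q=1$ bounds $\mu/v$. The case $q=-1$ bounds $v/\mu$, by Jensen's inequality. The case $q=2$ then bounds the variance.

*Part (ii).* By part (i), we may assume that the input is not balanced. Until the safeguard is triggered, every state with $N\ge2$ has parameter at most $C\kappa$. Two consecutive values of $\bar s$ in $[0.8S,1.2S]$ have ratio in $[2/3,3/2]$. So, by (15), any step that does not trigger the safeguard lies in $\mathcal G$.

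Let $\mathcal F$ be the event that the safeguard is never triggered. Lemma 6 and the estimate for $N=2$ give

$$E[(L/v)^q;\mathcal F]\le1+C\kappa\qquad(q=-1,1,2). \tag{22}$$

For $N\ge3$, let $\mathcal E_N$ be the event that the safeguard is triggered by the column drawn when $N$ columns remain. Consider the martingale (15), stopped at the safeguard and run through that step. By (14) and (1), its log moment generating function about $S$ is at most

$$\sum_{N'\ge N}Cs^{4/3}t^2/N'^2\le Cs^{4/3}t^2/N\qquad\text{for }|t|\le N/5.$$

Taking $t=\pm Ns^{-1/3}/C'$, with $C'$ a large absolute constant, yields

$$P(\mathcal E_N)\le2\exp(-Ns^{2/3}/C).$$

On $\mathcal E_N$, by (12), the factor contributed to $L$ by the last $N$ columns is at most

$$\frac{\prod_i\binom{N-1}{r_i-x_i}}{Q_{\theta,k}(\mathbf x)}=e^{\varphi'(0)-\varphi(0)}\prod_i\binom N{r_i}.$$

By (16) and (1), this is at most $\exp(CNs^{1/3})$ times the value of $v$ at that state. Apply Cauchy–Schwarz, and Lemma 6 to the earlier steps. For $q=1,2$ and $\kappa_0$ small enough, we obtain

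$$\sum_{N\ge3}E[(L/v)^q;\mathcal E_N]\le C\sum_{N\ge3}\exp\big(CNs^{1/3}-Ns^{2/3}/C\big)\le C/s.$$

Likewise, $P(\mathcal F^c)\le C/s$.

With (22), this shows that $\mu/v$ and $EL^2/v^2$ are at most $1+C\kappa$. Finally,

$$\frac\mu v\ge E[L/v;\mathcal F]\ge\frac{P(\mathcal F)^2}{E[v/L;\mathcal F]}\ge1-C\kappa.$$

Both assertions of part (ii) follow. □

We close with two remarks on sharpness. For $n=2$ and equal column sums, Stirling's formula gives

$$\log(\mu/v)\sim\Big(\frac1{16}-\frac1{4\pi}\Big)\frac1s\qquad\text{as }s\to\infty,$$

so the order of the error in Theorem 1(i) cannot be improved. For $\mathbf r=(n/2,n/2)$ and $c_j=1$, we have $\mu/v\to\sqrt{e/2}$. Thus $v$ need not be asymptotically exact when $s$ stays bounded. We make no claim that the exponent $2/3$ allowed for the range of the column sums is optimal.
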